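\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\textsc{Round-Robin with Equal-Sized Bundles:}\\ A Short Proof of the Top-$n$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with additive valuations who must each receive exactly $k$ of $kn$ indivisible goods. Let $\rho$ be the largest ratio between an agent's values for two of her $n$ best goods. The main result of Mancho, Markakis and Protopapas (2025) is that, when the agents agree on the set of the $n$ best goods, a $\min\{1/3,1/(\rho+1)\}$-envy-free allocation can be computed in polynomial time, with a finer guarantee for each pair of agents. We prove this in a few lines, including the finer guarantee and without assuming agreement, by replacing their algorithm with Round-Robin. A suitable picking order improves the factor to $\min\{1/2,1/\rho\}$.

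Separately, we give a short proof of the fairness guarantee for their own algorithm, under their assumptions. We also show that, when the ties it leaves unspecified are resolved adversarially, that algorithm can take exponential time.
\end{abstract}

\section{Introduction}

This note concerns the fair division of indivisible goods into bundles of equal size, as when teams are drafted or shifts are assigned. Envy cannot always be avoided, so one looks for ways to bound it. When sizes are fixed, a natural test is whether the envy would disappear if the two agents exchanged a pair of items. This leads to envy-freeness up to one flip (EFF1) and up to any flip (EFFX), studied by \citet{BBV24}.

\citet{MMP25} initiated the study of approximate EFFX. Their main theorem concerns an extension of the envy cycle elimination procedure of \citet{LMMS04}, in which agents may swap items with the unallocated pool and some agents are given priority. We call it \emph{ECE with swaps}. Their Theorem~4.7 asserts that this algorithm runs in polynomial time and, when the agents agree on the set of the top $n$ items, has the following guarantee. All terms are defined in Section~\ref{sec:prel}.

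\begin{quote}
\textbf{The top-$n$ guarantee.} If $k\ge2$, then for all agents $i,j$, either $i$ is both $1/(\rho+1)$-EF and EFF1 towards $j$, or $i$ is $1/3$-EF towards $j$. In particular, the allocation is $\min\{1/3,1/(\rho+1)\}$-EF. If $k=1$, the allocation is EFFX.
\end{quote}

\noindent Their proof uses four lemmas specific to the algorithm, followed by a case analysis of the history of a bundle. Without agreement they obtain the factor $1/(\rho+2)$ (their Corollary~4.13).

\subsection{Contribution}

Our starting point is that no envy graph is needed. After Round-Robin, an agent's envy is at most the value of a single item, and no item is worth more than $\rho$ times her own first pick.

\begin{itemize}[leftmargin=*]
\item \textbf{A short proof.} For all non-negative additive valuations, Round-Robin runs in polynomial time and satisfies the \emph{first} alternative of the top-$n$ guarantee for \emph{every} pair of agents. The entire proof consists of Lemma~\ref{lem:pair} and Theorem~\ref{thm:main}, and it uses no outside result.

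\item \textbf{A better factor.} Reversing the order once, after the first round, gives EFF1 together with $\min\{1/2,1/\rho\}$-EF. For $n,k\ge2$, no better approximation of envy-freeness follows from an upper bound on $\rho$ alone (Theorem~\ref{thm:reverse}).

\item \textbf{The original algorithm.} Since the original theorem names a particular algorithm, Section~\ref{sec:ece} also examines both of its assertions for ECE with swaps. Under agreement on the top $n$ items, we give a short, self-contained proof of the top-$n$ guarantee (Theorem~\ref{thm:ece}). The running-time assertion fails under arbitrary tie-breaking: there are executions of exponential length with seven agents and $\rho=3$ (Theorem~\ref{thm:slow}). Any proof of the polynomial bound must therefore change the algorithm, as ours does, or at least restrict its choices.
\end{itemize}

\subsection{Further related work}

The ingredients of our main proof are known. Comparing an agent's pick with another agent's pick in the next round is the standard argument that Round-Robin is envy-free up to one good \citep{CKMPSW19}. The EFF1 property of generalized Round-Robin is due to \citet{BBV24}. Proofs by the same comparison appear in \citet[Proposition~1]{EGL25} and, for a fixed order, in \citet[Theorem~3.1]{MMP25}. What we add is that this comparison, combined with a bound on the first pick, already yields the whole top-$n$ guarantee. We know of no earlier proof of that guarantee other than the original one.

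\citet[Theorem~3.4]{MMP25} show that generalized Round-Robin guarantees no constant approximation of EFFX for $k>2$. This is consistent with our results, because $\rho$ is unbounded in their examples. The order in our Theorem~\ref{thm:reverse} extends the one they use for $k=2$. It also belongs to the family that \citet{CSY25} show to have the best maximin share guarantee among generalized Round-Robin algorithms.

Agreement on the top $n$ items was studied without size constraints by \citet{MS23}. The EFF1 criterion appears under the name swap envy-freeness in \citet{CN24}. For non-additive valuations it can be unattainable \citep{CRDS26}.

\section{Preliminaries}\label{sec:prel}

Let $N=\{1,\dots,n\}$ be the set of agents and let $M$ be a set of $kn$ items. Agent $i$ has a non-negative additive valuation $v_i$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into bundles of size $k$. Agent $i$ \emph{envies} $j$ if $v_i(A_i)<v_i(A_j)$. We omit the braces around single items.

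\begin{definition}
A pair $(a,b)\in A_i\times A_j$ is a \emph{rational flip} for $i$ if $v_i(b)>v_i(a)$. For $\gamma\in[0,1]$, we say that, towards agent $j$, agent $i$ is
\begin{itemize}[noitemsep]
\item $\gamma$-EF if $v_i(A_i)\ge\gamma\, v_i(A_j)$;
\item EFF1 if she does not envy $j$, or $v_i(A_i\cup b\setminus a)\ge v_i(A_j\cup a\setminus b)$ for some rational flip $(a,b)$;
\item $\gamma$-EFFX if she does not envy $j$, or $v_i(A_i\cup b\setminus a)\ge\gamma\, v_i(A_j\cup a\setminus b)$ for every rational flip $(a,b)$.
\end{itemize}
An allocation has one of these properties if every ordered pair of distinct agents has it. EFFX means $1$-EFFX.
\end{definition}

Let $g_i^\ell$ be the $\ell$-th most valuable item for agent $i$. We let $\rho\ge1$ be the least number such that
\[
v_i(g_i^1)\le\rho\, v_i(g_i^n)\qquad\text{for all } i\in N.
\]
If there is no such number, then $\rho=\infty$ and the bounds involving $\rho$ are vacuous. The agents \emph{agree on the top $n$ items} if there is a set $T$ of $n$ items with $v_i(g)\ge v_i(g')$ for all $i\in N$, $g\in T$ and $g'\notin T$. In that case $\rho$ is the parameter of the original theorem.

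\subsection{Warming-up}

A rational flip raises $i$'s value for her own bundle and lowers her value for the other one, so $\gamma$-EF implies $\gamma$-EFFX. When $k=1$, a flip exchanges the two bundles entirely, so every allocation is EFFX. The only other tool we need is the following.

\begin{lemma}\label{lem:pair}
Suppose that $v_i(A_i)\ge v_i(g_i^n)$, and that some $a\in A_i$ and $b\in A_j$ satisfy
\begin{equation}\label{eq:pair}
v_i(A_j\setminus b)\le v_i(A_i\setminus a).
\end{equation}
Then $i$ is $1/(\rho+1)$-EF and EFF1 towards $j$.
\end{lemma}

\begin{proof}
We have $v_i(b)\le\rho\, v_i(g_i^n)\le\rho\, v_i(A_i)$. Adding this to \eqref{eq:pair} gives $v_i(A_j)\le(\rho+1)v_i(A_i)$. If $i$ envies $j$, then \eqref{eq:pair} forces $v_i(a)<v_i(b)$, so $(a,b)$ is a rational flip. Adding this last inequality to \eqref{eq:pair} gives $v_i(A_j\cup a\setminus b)\le v_i(A_i\cup b\setminus a)$.
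\end{proof}

\section{Generalized Round-Robin algorithms}\label{sec:rr}

A \emph{generalized Round-Robin} algorithm has $k$ rounds, each with a prescribed order of the agents. In each round, every agent in turn takes a remaining item of largest value to her, with ties broken arbitrarily. Ordinary Round-Robin uses the same order in all rounds.

\begin{theorem}\label{thm:main}
For non-negative additive valuations, every generalized Round-Robin algorithm returns, in polynomial time, an allocation that is $1/(\rho+1)$-EF and EFF1. For $k=1$ the allocation is EFFX. In particular, the top-$n$ guarantee holds, whether or not the agents agree on the top $n$ items.
\end{theorem}

\begin{proof}
There are $kn$ picks, each requiring one scan of the remaining items, and every agent receives $k$ items. Fix distinct agents $i,j$, and let $a_t$ and $b_t$ be their respective picks in round $t$. Fewer than $n$ items are gone when $i$ picks $a_1$, so
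\begin{equation}\label{eq:first}
v_i(A_i)\ge v_i(a_1)\ge v_i(g_i^n).
\end{equation}
For $t<k$, item $b_{t+1}$ is still available when $i$ picks $a_t$, so $v_i(b_{t+1})\le v_i(a_t)$. Summing over $t$ gives
\begin{equation}\label{eq:shift}
v_i(A_j\setminus b_1)\le v_i(A_i\setminus a_k).
\end{equation}
Lemma~\ref{lem:pair} now applies. For $k=1$, we have seen that every allocation is EFFX.
\end{proof}

This completes the proof of the main result. The same two inequalities give a better factor once the orders are chosen well.

\begin{theorem}\label{thm:reverse}
Let the order be $1,\dots,n$ in the first round and $n,\dots,1$ in every later round. For non-negative additive valuations, the resulting allocation is EFF1 and $\min\{1/2,1/\rho\}$-EF. Conversely, for all $n,k\ge2$ and $r\ge1$, there is an instance with identical valuations and $\rho\le r$ that has no $\gamma$-EF allocation with $\gamma>\min\{1/2,1/r\}$.
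\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives EFF1, and we keep the notation of its proof. If $i<j$, then $v_i(b_1)\le v_i(a_1)$, and \eqref{eq:shift} gives $v_i(A_j)\le2v_i(A_i)$. If $i>j$, then $v_i(b_t)\le v_i(a_t)$ for $t\ge2$, while $v_i(b_1)\le\rho\, v_i(a_1)$ by \eqref{eq:first}. Hence $v_i(A_j)\le\rho\, v_i(A_i)$.

For the converse, if $r\le2$, let $n+1$ items be worth $1$ and the rest $0$. If $r>2$, let one item be worth $r$, let $n-1$ items be worth $1$, and the rest $0$. In both cases, every allocation has a bundle worth at least $\max\{2,r\}$ and a bundle worth at most $1$.
\end{proof}

\section{The algorithm based on the envy graph}\label{sec:ece}

We now turn to ECE with swaps, which is Algorithm~2 of \citet{MMP25}. Nothing in Section~\ref{sec:rr} depends on this section.

The \emph{envy graph} of a partial allocation has an edge $i\to j$ whenever $i$ envies $j$. \emph{Eliminating} a cycle gives each agent on it the bundle of her successor. The algorithm maintains a pool $S$ of unallocated items and a set $P$ of \emph{privileged} agents. An agent holding $k$ items \emph{can swap} if she strictly prefers some item of $S$ to her worst item. She \emph{swaps} by exchanging her worst item for her favorite item of $S$.

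Initially $S=M$, and $P$ and all bundles are empty. While $S\neq\emptyset$, the algorithm performs the following iteration.
\begin{enumerate}[leftmargin=*]
\item If some member of $P$ can swap, let $p$ be the first such agent in a topological order of the envy graph on $P$. Agent $p$ swaps. Then $p$ leaves $P$, together with all agents reachable from her in the updated envy graph on $P$.
\item Otherwise, eliminate cycles within $N\setminus P$ until some agent of $N\setminus P$ is envied by nobody in $N\setminus P$. Among such agents, select one with fewest items. If she has fewer than $k$ items, she takes her favorite item of $S$. If she has $k$ items, she swaps if she can, and joins $P$ if she cannot.
\end{enumerate}
When the agents agree on a top set $T$, they rank items of $T$ above equally valued items outside $T$, as in the original analysis. All other ties, and the choice of cycles, are unspecified.

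\subsection{Agreement on the top $n$ items}

The next proof condenses the original one. The idea of looking at the last time a bundle received an item while unenvied by $i$ is due to \citet{MMP25}.

\begin{theorem}\label{thm:ece}
For non-negative additive valuations that agree on the top $n$ items, every execution of ECE with swaps terminates, and its output satisfies the top-$n$ guarantee.
\end{theorem}

\begin{proof}
Nobody envies an empty bundle, so the first $n$ iterations put one item of $T$ into each bundle. This settles $k=1$. For $k\ge2$ a swap never discards that item, so every bundle keeps its item of $T$ and all later additions lie outside $T$. Also, no agent's value for her own bundle ever decreases.

We claim that \emph{a member of $P$ is envied only by members of $P$ who joined before her}. This holds when she joins. While she stays, her bundle is unchanged, so nobody starts to envy her, and an agent who leaves $P$ while envying her takes her along. This proves the claim, and shows that the topological order in step~1 exists.

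The pool shrinks at most $kn$ times, each swap strictly increases the sum of the agents' values, and at most $n$ consecutive iterations add an agent to $P$. Since there are finitely many partial allocations, the execution terminates.

Let $(A_1,\dots,A_n)$ be the output, fix $i\ne j$, and put $u=v_i(A_i)$. Since $A_i$ meets $T$, we have $u\ge v_i(g_i^n)$. Suppose that an item $g$ enters a bundle which $i$ envies just beforehand. By the claim and the selection rules in steps~1 and~2, agent $i$ is then in $P$ and cannot swap. She thus holds $k$ items, each worth at least $v_i(g)$ to her, and so $v_i(g)\le u/k$.

Follow the bundle that ends as $A_j$ through its changes of owner. Consider the last time it received an item while $i$ did not envy it. Such a time exists, as the bundle began empty. Let $b$ be that item, and let $B$ be the bundle just afterwards. Both $B$ and $A_j$ contain the same item of $T$, so $A_j\setminus B$ has at most $k-1$ items, each worth at most $u/k$ to $i$. If $a$ is the worst item of $A_i$ for $i$, it follows that
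\[
v_i(A_j\setminus B)\le\frac{k-1}{k}\,u\le v_i(A_i\setminus a).
\]
If $b\in T$, then $B=\{b\}$ and Lemma~\ref{lem:pair} gives the first alternative of the guarantee. Otherwise $v_i(b)\le v_i(g_i^n)\le u$, and $v_i(B\setminus b)\le u$ by the choice of $b$. Then $v_i(A_j)\le3u$, which is the second alternative.
\end{proof}

\subsection{Running time}

The argument for polynomial time in \citet[Lemma~4.11]{MMP25} bounds the number of swaps an agent makes while she holds one bundle. It does not bound how often bundles change hands, and this can happen exponentially often. The construction is deferred to Appendix~\ref{app:slow}.

\begin{theorem}\label{thm:slow}
For every $d\ge2$ there is an instance with $n=7$, $k=12d+7$, $\rho=3$, agreement on the top $n$ items, and integer values of $O(k)$ bits, on which some way of making the unspecified choices causes ECE with swaps to run for at least $\binom{2d}{d}-2=2^{\Omega(k)}$ iterations.
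\end{theorem}

\section{Conclusions}

The top-$n$ guarantee follows from two elementary properties of Round-Robin, and agreement on the top items plays no role in it. By Theorem~\ref{thm:reverse}, an EFFX approximation independent of $\rho$ cannot be obtained through approximate envy-freeness alone. We leave open whether such an approximation exists, and whether some particular tie-breaking rule makes ECE with swaps polynomial.

\appendix

\section{Missing proof from Section~\ref{sec:ece}}\label{app:slow}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Three agents will pass three bundles around a cycle. Between rotations, each uses her swaps to prepare a slightly better bundle for the next agent.

\medskip\noindent\textbf{A counter.}
There are \emph{types} $0,1,\dots,2d$, and type $s$ has \emph{weight} $2^s$. Let $U$ be the multiset with six copies of each type, so $|U|=k-1$. Consider the multisets with three copies of type $0$, three copies of each of $d$ further types, and two copies of each remaining type. They have equal sizes and distinct total weights. List them by increasing weight as $R_0,\dots,R_L$, where $L=\binom{2d}{d}-1$. Define
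\[
I_t=U-R_{t-1}-R_t\quad(1\le t\le L),\qquad
D_t=R_{t-1}+R_t+R_{t+1}-U\quad(1\le t<L).
\]
Every multiplicity in every $R_t$ is $2$ or $3$, so $I_t$ and $D_t$ have non-negative multiplicities. Moreover, $D_t$ contains type $0$, and
\begin{equation}\label{eq:counter}
I_t+D_t=R_{t+1},\qquad I_{t+1}+D_t=R_{t-1}.
\end{equation}

\medskip\noindent\textbf{Items.}
The set $T$ consists of one gold, three silver and three bronze items. There is a copy of $U$ in each \emph{color} $c\in\mathbb{Z}_3$, one spare item of color $1$ and type $0$, and $4k-5$ dummy items. This makes $7k$ items. We do not distinguish items of the same color and type. Let $X_c^t$ consist of
\[
R_t\text{ in color }c,\qquad R_{t-1}\text{ in color }c-1,\qquad I_t\text{ in color }c+1.
\]
The sets $X_0^t,X_1^t,X_2^t$ have size $k-1$ and partition the colored items other than the spare.

\medskip\noindent\textbf{Agents.}
Four agents $z,h_0,h_1,h_2$ value gold, silver and bronze items at $3$, $2$ and $1$, and everything else at $0$. The other agents are $x_c$ for $c\in\mathbb{Z}_3$. Agent $x_c$ values an item of color $c$ and type $s$ at $k^24^d+k2^s$, an item of color $c+1$ at $1$, and the other items outside $T$ at $0$. Since $(k-1)k4^d<k^24^d$ and $k-1<k$, the following holds.
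\begin{quote}
$(\ast)$ Of two sets of at most $k-1$ items outside $T$, agent $x_c$ strictly prefers the one with more items of color $c$. If these numbers are equal, she strictly prefers the one whose items of color $c$ have larger total weight.
\end{quote}
Let $\theta=v_{x_c}(X_c^1)$, which does not depend on $c$, and let $W=1+\max_c v_{x_c}(M\setminus T)$. Each $x_c$ values gold at $3W$, silver at $W+\theta-1$, and bronze at $W$. All agents strictly prefer the items of $T$ to the others, $\rho=3$, and all values are integers of $O(k)$ bits.

We say that the execution is in \emph{state $t$} when
\begin{itemize}[noitemsep]
\item $z$ holds only the gold item;
\item $P=\{h_0,h_1,h_2\}$, and each $h_c$ holds a silver item and $k-1$ dummies;
\item each $x_c$ holds a bronze item and $X_c^t$.
\end{itemize}
The pool then consists of the spare item and $k-2$ dummies. It suffices to give an execution that passes through states $1,\dots,L$.

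\medskip\noindent\textbf{Reaching state 1.}
First $z$ takes the gold item, then the $x_c$ take the silver items, and then the $h_c$ take the bronze items. In all that follows, $z$ envies nobody and is envied by the $x_c$, who stay outside $P$. Hence $z$ is never selected.

The $x_c$ are now envied by the $h_c$. Let the $h_c$ take turns, with $h_c$ collecting $X_c^1$ and ending with an item of color $c$. They value the whole pool at $0$, so each pick is a favorite item. They do not envy one another. By $(\ast)$ and integrality, $x_c$ values each of $X_{c-1}^1$ and $X_{c+1}^1$ at most $\theta-1$, so she never envies $h_{c\pm1}$. She envies $h_c$ only after the last pick of $h_c$. Thus each pick is made by an unenvied agent with fewest items.

After these picks every agent is envied. Eliminate the cycle
\[
x_0\to h_0\to x_1\to h_1\to x_2\to h_2\to x_0.
\]
Each $h_c$ now holds a single silver item and is unenvied. Let these three agents take turns filling their bundles with dummies, and then join $P$. This is state~$1$. The $h_c$ cannot swap in what follows, because the pool is worthless to them.

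\medskip\noindent\textbf{From state $t$ to state $t+1$, for $t<L$.}
Select $x_0,x_1,x_2,x_0,x_1,x_2,\dots$, each $|D_t|$ times. Over her turns, $x_c$ discards $D_t$ in color $c-1$, ending with an item of type $0$. She holds these items by \eqref{eq:counter}, and they are worth $0$ to her. At each of her turns the only colored item in the pool is the spare (on the very first turn) or the item just discarded by $x_{c-1}$. It has color $c+1$, so it is worth $1$ to her, and she takes it. Each turn is therefore a valid swap.

In total, $x_c$ receives $D_t$ in color $c+1$. For $x_0$, the spare stands in for the last item discarded by $x_2$, which becomes the new spare. By \eqref{eq:counter}, $x_c$ ends with a bronze item and $X_{c+1}^{t+1}$.

It remains to check that these selections are allowed. Throughout the swaps, $x_c$ holds $R_t$ in color $c$. In that color, $x_{c+1}$ holds part or all of $R_{t-1}$, while $x_{c-1}$ holds a proper part of $R_{t+1}$ until her last turn completes it. By $(\ast)$, $x_c$ never envies $x_{c+1}$, and she starts to envy $x_{c-1}$ exactly when $x_{c-1}$ has finished her last turn. So every selected agent is unenvied in $N\setminus P$. All agents unenvied in $N\setminus P$ hold $k$ items, so the rule favoring smaller bundles is respected.

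After the last swap, every agent of $N\setminus P$ is envied within $N\setminus P$. Eliminating the cycle $x_0\to x_2\to x_1\to x_0$ produces state $t+1$. The execution therefore has at least $L-1=\binom{2d}{d}-2$ iterations.
\end{proof}

\end{document}
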